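# High-dimensional Asymptotics of Unrestricted VAEs: Threshold of Memorization and Rate-Distortion Curve for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence of variational autoencoders (VAEs) on dataset size has been computed for linear networks and spiked Gaussian data. This study determines it for VAEs of unrestricted capacity, for every data distribution with finite variance and in any dimension. Let $\ell^*(x)$ be the loss that the infinite-data optimum assigns to $x$. We prove that after training on $n$ samples, the loss of a training point is $\min\{\ell^*(x),\log n\}$, with mean absolute error below three nats. Test losses capped at $\log n$ obey the same law. When the samples are well separated, as is typical in high dimension, a concave variational problem gives the training losses with vanishing error. The level $\log n$ is also the threshold of memorization: points well above it are copied by the decoder, and points well below it cannot be identified from their codes. These results yield the finite-sample rate-distortion curve, a sharp phase diagram for spiked data, and the minimax limit for all training algorithms on bounded data.

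## 1 Introduction

A VAE [Kingma and Welling, 2013] encodes data into latent variables and decodes them with a neural network. Its objective adds a distortion $D$ to a rate $R$ weighted by a parameter $\beta$ [Higgins et al., 2017]. Varying $\beta$ traces a rate-distortion (RD) curve [Alemi et al., 2018], whose endpoint $R=0$ is posterior collapse. With unlimited capacity and unlimited data, this curve is Shannon's RD function.

Ichikawa and Hukushima [2023] asked what a finite dataset does to this picture. For a linear VAE and spiked covariance data, their replica calculation gives three phases, a collapse threshold, and an RD curve that needs more data at higher rates. Their experiments suggest similar behavior for nonlinear VAEs on real data.

We answer their question with no restriction on the networks and only a moment condition on the data. An unrestricted VAE can always handle a training point by storing it, at a cost of $\log n$ nats. It could also exploit accidental clusters in the sample, at any of many scales and in any of $d$ directions. We show that all these further possibilities together gain less than three nats per point.

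**Contributions.**

- We determine the loss of individual training and test points up to an absolute constant, for every distribution, dimension, dataset size and $\beta$ (Theorem 5.1).
- We prove an asymptotically exact formula in the high-dimensional limit. The finite dataset adds a single term to the constraint in Csiszár's dual form of the RD problem (Theorem 5.3).
- We identify which training points are memorized (Theorem 6.1).
- For spiked data, we find the sharp dataset size beyond which unrestricted VAEs obey the large-dataset formulae of Ichikawa and Hukushima (Theorem 6.3).
- We determine the whole training RD curve (Theorem 6.4). For Gaussian data, reaching the point $(D,R)$ of Shannon's curve takes about $e^{R+D/\beta}$ samples, far more than the known necessary number $e^R$.
- We show that no algorithm avoids the $\log n$ barrier in the worst case (Theorem 6.6).

**Notation.** We write $Q\varphi=\int\varphi\,dQ$, $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. Logarithms are natural, and $W_2$ is the quadratic Wasserstein distance. The letter $C$ denotes absolute constants. For the spiked model, $c$ and $O(\cdot)$ may depend on the fixed parameters.

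## 2 Related work

**Linear and unrestricted VAEs.** Lucas et al. [2019] studied collapse in linear VAEs, and Ichikawa and Hukushima [2023] added the dependence on dataset size. Shu et al. [2018] and Rezende and Viola [2018] observed that unrestricted decoders output averages of training points and can memorize them. Van den Burg and Williams [2021] measured memorization point by point. Transitions to memorization have been located for diffusion models [Biroli et al., 2024; Hunt et al., 2026]. There the noise channel is prescribed, whereas a VAE optimizes its channel on the sample.

**Estimation of the RD function.** The training RD curve is the plug-in estimator of Harrison and Kontoyiannis [2008], who proved its consistency. That $n\ge e^R$ is necessary is well known [Yang and Mandt, 2022; Lei et al., 2022]. Yang et al. [2023] proved an $n^{-1/2}$ error bound with dimension-dependent constants. Related bounds for entropic transport involve the exponential of the squared diameter or a covering number [Rigollet and Stromme, 2022; Stromme, 2023]. Such bounds give sufficient conditions for a small bias. Our theorems give the value of the bias, also when it is large.

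**Gaussian mixtures.** Training an unrestricted VAE is nonparametric maximum likelihood estimation (NPMLE) of a Gaussian location mixture [Kiefer and Wolfowitz, 1956; Lindsay, 1983]. For well-specified models in fixed dimension, its risk was bounded by Saha and Guntuboyina [2020] and Ghosh et al. [2026]. Wang and Li [2026] obtained the sharp squared Hellinger rate $(\log n)^d/n$. That rate is uninformative when $\log n=O(d)$, which is where the transition found here occurs.

**Proof techniques.** We use symmetrization and contraction [Ledoux and Talagrand, 1991], the classical Gaussian embedding of Hilbert space into $L^1$, and PAC-Bayesian bounds with Gaussian perturbations [Catoni and Giulini, 2017]. The duality step follows the theory of log-optimal portfolios [Bell and Cover, 1980].

## 3 Background

### 3.1 Variational autoencoders

A VAE consists of a prior $\pi(dz)$, an encoder $q(dz|x)$ and a decoder $\mathcal N(f(z),I_d)$. After dropping a constant and dividing by $\beta$, its loss at $x$ is

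$$\mathcal L(x)=\mathbb E_{q(\cdot|x)}\,u(x,f(z))+D_{\rm KL}[q(\cdot|x)\|\pi],\qquad u(x,y)=\frac{\|x-y\|^2}{2\beta}.\tag{1}$$

The mean of $\mathcal L$ is $R+D/\beta$, where $D$ is the mean of $\|x-f(z)\|^2/2$ and $R$ is the mean KL term. For a finite measure $\nu$ on $\mathbb R^d$, put

$$k(x,y)=e^{-u(x,y)},\qquad p_\nu(x)=\int k(x,y)\,\nu(dy),\qquad \ell_\nu=-\log p_\nu .$$

If $\nu$ is the law of $f(z)$ under $\pi$, the Gibbs variational principle gives $\mathcal L\ge\ell_\nu$. Equality holds for the encoder $q(dz|x)\propto k(x,f(z))\pi(dz)$.

### 3.2 Information-theoretic interpretation of VAEs

We use the following classical facts [Csiszár, 1974; Lindsay, 1983]. Let $Q$ have finite second moment. The minimum $L_Q(\beta)=\min_\nu Q\ell_\nu$ over probability measures is attained, and Shannon's RD function is

$$R_Q(D)=\sup_{\beta>0}\{L_Q(\beta)-D/\beta\},\qquad D>0.\tag{2}$$

A probability measure $\nu$ is a minimizer if and only if

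$$Q[k(\cdot,y)/p_\nu]\le1\quad\text{for all }y.\tag{3}$$

Equality then holds for $\nu$-almost every $y$. The optimal $p_\nu$ is unique $Q$-almost everywhere.

## 4 Setting

**Data model.** The data $x^1,\dots,x^n$, $n\ge2$, are drawn independently from any distribution $P$ on $\mathbb R^d$ with finite second moment. Their empirical distribution is $P_n$.

Our main example is the spiked covariance model (SCM), $P=\mathcal N(0,\rho UU^\top+\eta I_d)$. Here $\rho,\eta>0$, and $U\in\mathbb R^{d\times J}$ has orthonormal columns.

**VAE model.** The encoder and decoder are unrestricted, so $\nu$ ranges over all probability measures. Section 6.5 treats Gaussian encoders.

**Training algorithm.** Training returns a measurably chosen minimizer $\hat\nu$ of $P_n\ell_\nu$, together with its optimal encoder. We write $\hat p,\hat\ell$ for $p_{\hat\nu},\ell_{\hat\nu}$, and $\hat L=P_n\hat\ell$. The corresponding objects for $P$ are $\nu^*,p^*,\ell^*,L^*$. Up to the additive constant $D/\beta$, $\ell^*$ is the tilted information of Kostina and Verdú [2012]. By (3), for every probability measure $\nu$,

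$$P[p_\nu/p^*]\le1,\qquad P_n[p_\nu/\hat p]\le1,\qquad \hat p(x^\mu)\ge1/n.\tag{4}$$

**Evaluation metrics.** Draw an index $\mu$ uniformly, and draw its reconstruction $y$ from $k(x^\mu,y)\hat\nu(dy)/\hat p(x^\mu)$. By the equality case of (3), conditionally on the data, $y$ has law $\hat\nu$ and

$$\mathbb P(\mu\mid y)=\frac{k(x^\mu,y)}{n\hat p(x^\mu)},\qquad \mathbb E[x^\mu\mid y]=y.\tag{5}$$

The second identity holds because the left side of (3) has zero gradient at its maxima.

The training rate and distortion are denoted by $\hat R$ and $\hat D$, so that $\hat L=\hat R+\hat D/\beta$. Posterior collapse means $\hat R\to0$. In the SCM, the signal recovery error is $\varepsilon_g=W_2^2(\hat\nu,\mathcal N(0,\rho UU^\top))$. For a rank-one linear decoder and $J=1$, this is the error used by Ichikawa and Hukushima, with the sign of the latent variable chosen optimally.

**High-dimensional limit.** In limit statements, $n\to\infty$, and $d$, $P$ and $\beta$ may depend on $n$ arbitrarily unless stated otherwise.

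## 5 Asymptotic formulae

Define

$$h(x)=\min\{\ell^*(x),\log n\},\qquad H_n=Ph .$$

The first result requires no limit.

**Theorem 5.1 (Dataset-size law).** *For all $d,P,\beta$ and $n$, and a test point $x\sim P$ independent of the data,*

$$\mathbb E\,|\hat\ell(x^1)-h(x^1)|\le2.88,\qquad \mathbb E\,\big|\min\{\hat\ell(x),\log n\}-h(x)\big|\le2.88,$$

$$-2.51\le\mathbb E\hat L-H_n\le1/e .$$

*Moreover, any data-dependent VAE with $\mathbb EP_n\mathcal L\le\mathbb E\hat L+\Delta$ satisfies $\mathbb EP_n|\mathcal L-h|\le\Delta+6$.*

The remaining constant can be determined under the following assumption.

**Assumption 5.2 (Isolated samples).** *For every fixed $s$, $\mathbb P(\min_{l\ge2}u(x^1,x^l)\le s)\to0$.*

For example, suppose that the data are an arbitrary signal plus independent $\mathcal N(0,\eta I_d)$ noise. The probability above is then at most $n(\beta s/\eta)^{d/2}/\Gamma(d/2+1)$. The assumption therefore holds if $\beta/\eta$ is bounded and $\log n=o(d\log d)$.

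**Theorem 5.3 (Exact asymptotics).** *Let $\Psi_n$ be the supremum of $P\log g$ over functions $g>0$ such that, for $P$-almost every $x$ and all $y$,*

$$P[g\,k(\cdot,y)]+\frac1n\,g(x)k(x,y)\le1.\tag{6}$$

*The supremum is attained by a $P$-a.e. unique $g_n$. Under Assumption 5.2,*

$$\mathbb E|\hat L-\Psi_n|\to0,\qquad \hat\ell(x^1)-\log g_n(x^1)\to0\ \text{ in probability}.$$

Without its second term, (6) is the dual constraint of the RD problem, and the maximizer is $1/p^*$. The second term says that a reconstruction $y$ can serve the population and, in addition, one particular training point. In the limit, this is the only effect of the finite dataset. The proofs are given in Appendices A and B.

## 6 Results

The statements of this section are proved in Appendix C.

### 6.1 Threshold of memorization

**Theorem 6.1.** *Let $(\mu,y)$ be as in Section 4. For all $d,P,\beta,n$ and $t\ge1$,*

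$$\mathbb P\big(\ell^*(x^\mu)\ge\log n+t,\ \ \|y-x^\mu\|^2\ge4\beta t\big)\le Ce^{-t}.$$

*Conversely, every guess $\tilde\mu$ based on $y$ and the dataset satisfies*

$$\mathbb P\big(\ell^*(x^\mu)\le\log n-t,\ \ \tilde\mu=\mu\big)\le e^{-t/2}.$$

In the first bound, $4\beta t$ is the squared error summed over all $d$ coordinates. For comparison, Shannon's solution for a Gaussian source has squared error $\beta$ in each active coordinate. The width of the transition does not depend on $d$, $n$ or $P$.

### 6.2 Large dataset limit

The errors vanish when the losses $\ell^*$ lie well below $\log n$.

**Proposition 6.2.** *Let $\tau=P\min\{1,e^{\ell^*}/n\}$. For every $m>0$,*

$$0\le L^*-\mathbb E\hat L\le2P\log(1+e^{\ell^*}/m)+\sqrt{2\pi m/n},\qquad \mathbb E\big(P|\hat p/p^*-1|\big)^2\le22\sqrt\tau .$$

If $P$ is a location mixture of $\mathcal N(0,\beta I_d)$, then $P|\hat p/p^*-1|$ is the $L^1$ error of the NPMLE. The NPMLE is thus consistent whenever $\log n-\ell^*(x)\to\infty$ in probability, however the dimension grows.

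### 6.3 Phase diagram

For the SCM, let $\lambda_j$ be the eigenvalues of the covariance, and put

$$r_c(\beta)=\begin{cases}\eta/(2\beta),&\beta\ge\eta,\\ \tfrac12+\tfrac12\log(\eta/\beta),&\beta<\eta.\end{cases}$$

**Theorem 6.3.** *Fix $\rho,\eta,J,\beta$. Let $d\to\infty$ and $(\log n)/d\to r\in[0,\infty]$. Limits of random quantities are in probability.*

1. *If $r<r_c(\beta)$, then $\mathbb E\hat D=O(1)$, $\mathbb E\hat R=\log n-O(1)$ and $\varepsilon_g/d\to\eta$.*
2. *If $r>r_c(\beta)$, then $P|\hat p/p^*-1|\to0$,*
$$\hat R-\tfrac12\sum_j\log_+(\lambda_j/\beta)\to0,\qquad \hat D-\tfrac12\sum_j\min\{\lambda_j,\beta\}\to0.$$
*If also $\beta>\eta$, then*
$$\hat R\to\frac J2\log_+\frac{\rho+\eta}{\beta},\qquad \varepsilon_g\to J\Big(\sqrt\rho-\sqrt{(\rho+\eta-\beta)_+}\Big)^2.\tag{7}$$
3. *Let $\beta>\eta$ and $\log n=L^*+a(\eta/\beta)\sqrt{d/2}+o(\sqrt d)$ for a fixed $a$. Put $\theta=\mathbb P(\mathcal N(0,1)\le a)$. Then $P(\ell^*\le\log n+t)\to\theta$ for every fixed $t$, and*
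$$\mathbb E\big|\hat L-H_n-\theta\log(1/\theta)\big|\to0.$$

There are three phases:

- **Overfitting phase** ($r<r_c$): the VAE copies its training set. This includes every polynomial dataset size.
- **Learning phase** ($r>r_c$, $\beta<\rho+\eta$): the VAE attains Shannon's rate and distortion.
- **Regularized phase** ($r>r_c$, $\beta\ge\rho+\eta$): the posterior collapses.

For $J=1$, (7) is the large-dataset formula that Ichikawa and Hukushima derived for linear VAEs. Their collapse threshold $\rho+\eta$ therefore holds for unrestricted VAEs, but only beyond $n=e^{\eta d/(2\beta)}$.

Among values $\beta>\eta$, the limiting error is smallest as $\beta$ decreases to $\max\{\eta,\eta/(2r)\}$. This agrees with their observation that the best $\beta$ approaches the noise level from above. If $r<\eta/(2(\rho+\eta))$, no value of $\beta$ reaches the learning phase.

In the window of part 3, Theorem 6.1 shows that a fraction $1-\theta$ of the dataset is memorized. Taking $\theta=1/e$ shows that the constant $1/e$ in Theorem 5.1 is optimal.

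At $\beta=\eta$, we also obtain the sharp consistency threshold $n=e^{d/2+o(d)}$ for the NPMLE. Above it, part 2 applies. Below it, part 1 shows that samples from the fitted mixture have squared norm $(2+o(1))\eta d$ rather than $(1+o(1))\eta d$.

### 6.4 RD curve

**Theorem 6.4.** *Let $\bar R_n(D)=\sup_\beta\{H_n(\beta)-D/\beta\}$ and $\epsilon_n=2(1+\log n)\sqrt{(\log n)/n}$. For every $P$, with probability at least $1-3/n$,*

$$-2.51-\epsilon_n\le R_{P_n}(D)-\bar R_n(D)\le1/e+\epsilon_n\quad\text{for all }D>0 .$$

*If $P$ is any Gaussian, then $\bar R_n$ is within $\frac12\sqrt{\log n}$ of the largest convex minorant of $\min\{R_P,\log n\}$.*

For Gaussian data, the training curve is thus obtained by drawing the tangent from $(0,\log n)$ to Shannon's curve. The two curves separate where $R+D/\beta=\log n$. For white noise, this is the rate $(\log n-d/2)_+$.

### 6.5 Robustness against the encoder family and the training algorithm

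The last part of Theorem 5.1 applies to standard VAEs with a doubly logarithmic $\Delta$. This is a consequence of one-shot source coding [Li and El Gamal, 2018].

**Proposition 6.5.** *For a dataset of diameter $M$, some VAE with prior $\mathcal N(0,1)$, a Gaussian encoder and a one-hidden-layer ReLU decoder satisfies*

$$P_n\mathcal L\le\hat L+\log(1+\log_2n)+\tfrac12\log\log(e+M^2/\beta)+5 .$$

Restricting the model can help for special distributions, as the linear VAE does for the SCM. In the worst case it cannot.

**Theorem 6.6.** *Fix $b>0$, and let $\beta=b/\log n$ and $d\ge1/\beta$. Then*

$$\inf_{\text{algorithms}}\ \sup_P\ \beta\,(\mathbb EP\mathcal L-L^*)\longrightarrow(\tfrac12-b)_+ .$$

*Here an algorithm maps $n$ samples to any VAE, and $P$ ranges over distributions on the unit ball of $\mathbb R^d$.*

The quantity being optimized is the excess of $D+\beta R$ on test data. The limit is attained by unrestricted training at $\max\{\beta,1/(2\log n)\}$, followed by adding one codeword at the origin.

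## 7 Conclusion

For an unrestricted VAE, a dataset of size $n$ acts as a cap of $\log n$ nats on the loss of each point. This rule is accurate to three nats for every distribution, and (6) makes it exact for isolated samples. It determines the memorized points, the training RD curve and the phases of the SCM.

The results concern global or nearly global optima without weight decay, and they do not determine test losses above the cap. They show that when the population loss is well above $\log n$, a VAE that generalizes must be far from the unrestricted optimum. Its generalization is then due to its architecture, regularization or optimizer.

## References

- A. Alemi, B. Poole, I. Fischer, J. Dillon, R. Saurous, K. Murphy. Fixing a broken ELBO. *ICML*, 2018.
- R. Bell, T. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 1980.
- G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nat. Commun.*, 2024.
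- G. van den Burg, C. Williams. On memorization in probabilistic deep generative models. arXiv:2106.03216, 2021.
- O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
- I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 1974.
- S. Ghosh, A. Guntuboyina, S. Mukherjee, H.-S. Tran. Gaussian mixtures and non-parametric likelihoods through the lens of statistical mechanics. arXiv:2603.23196, 2026.
- M. Harrison, I. Kontoyiannis. Estimation of the rate-distortion function. *IEEE Trans. Inf. Theory*, 2008.
- I. Higgins et al. beta-VAE: Learning basic visual concepts with a constrained variational framework. *ICLR*, 2017.
- H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.
- Y. Ichikawa, K. Hukushima. High-dimensional asymptotics of VAEs: Threshold of posterior collapse and dataset-size dependence of rate-distortion curve. arXiv:2309.07663, 2023.
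- J. Kiefer, J. Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, 1956.
- D. Kingma, M. Welling. Auto-encoding variational Bayes. arXiv:1312.6114, 2013.
- V. Kostina, S. Verdú. Fixed-length lossy compression in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2012.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- E. Lei, H. Hassani, S. Saeedi Bidokhti. Neural estimation of the rate-distortion function with applications to operational source coding. arXiv:2204.01612, 2022.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- B. Lindsay. The geometry of mixture likelihoods: A general theory. *Ann. Statist.*, 1983.
- J. Lucas, G. Tucker, R. Grosse, M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.
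- R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- D. Rezende, F. Viola. Taming VAEs. arXiv:1810.00597, 2018.
- P. Rigollet, A. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.
- S. Saha, A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, 2020.
- R. Shu, H. Bui, S. Zhao, M. Kochenderfer, S. Ermon. Amortized inference regularization. *NeurIPS*, 2018.
- A. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.
- X. Wang, Z. Li. Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728, 2026.
- Y. Yang, S. Eckstein, M. Nutz, S. Mandt. Estimating the rate-distortion function by Wasserstein gradient descent. arXiv:2310.18908, 2023.
- Y. Yang, S. Mandt. Towards empirical sandwich bounds on the rate-distortion function. *ICLR*, 2022.

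## A Two dimension-free uniform bounds

### A.1 Square roots of Gaussian mixtures

**Lemma A.1.** *Let $\varphi(x,a)$ be $\Lambda(x)$-Lipschitz in $a\in[0,1]$, with $\varphi(\cdot,0)\in L^1(P)$ and $\Lambda\in L^2(P)$. For either sign, with the supremum over probability measures,*

$$\mathbb E\sup_\nu\ \pm(P_n-P)\,\varphi(\cdot,\sqrt{p_\nu})\le\sqrt{2\pi P\Lambda^2/n}.$$

*Proof.* By weak approximation and dominated convergence, we may restrict to finitely supported $\nu=\sum_j\nu_j\delta_{y_j}$ with rational atoms and weights.

Let $\sigma_\mu$ be independent uniform signs. The contraction principle [Ledoux and Talagrand, 1991; Meir and Zhang, 2003] states that for a bounded set $T\subset\mathbb R^n$ and $\Lambda_\mu$-Lipschitz functions $\varphi_\mu$,

$$\mathbb E\sup_{t\in T}\sum_\mu\sigma_\mu\varphi_\mu(t_\mu)\le\mathbb E\sup_{t\in T}\sum_\mu\sigma_\mu\Lambda_\mu t_\mu .$$

By symmetrization and contraction, the quantity in the lemma is at most

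$$\frac2n\,\mathbb E\sup_\nu\sum_\mu\sigma_\mu\Lambda_\mu\sqrt{p_\nu(x^\mu)},\qquad\Lambda_\mu=\Lambda(x^\mu).$$

Since $\sqrt k$ is a Gaussian kernel, $\sqrt{k(x,y)}=\langle\psi_x,\psi_y\rangle$ for unit vectors $\psi_x$ in a Hilbert space. Put $V=\sum_j\xi_j\sqrt{\nu_j}\,\psi_{y_j}$, where the $\xi_j$ are independent standard Gaussians. Then $\mathbb E\|V\|^2=1$ and $\langle V,\psi_x\rangle\sim\mathcal N(0,p_\nu(x))$. Hence

$$\sqrt{p_\nu(x)}=\sqrt{\pi/2}\ \mathbb E_\xi|\langle V,\psi_x\rangle| .$$

By homogeneity in $V$, for every $\nu$,

$$\sum_\mu\sigma_\mu\Lambda_\mu\sqrt{p_\nu(x^\mu)}\le\sqrt{\pi/2}\ \sup_{\|v\|\le1}\sum_\mu\sigma_\mu\Lambda_\mu|\langle v,\psi_{x^\mu}\rangle| .$$

A second contraction bounds the mean of the last supremum by $\mathbb E\|\sum_\mu\sigma_\mu\Lambda_\mu\psi_{x^\mu}\|\le\sqrt{nP\Lambda^2}$. ∎

Put $\kappa=1+\sqrt{2\pi}$. We record two consequences. First, suppose that $0<g\le n$ and $P[g\,k(\cdot,y)]\le1$ for all $y$. Then $P\sqrt{gp_\nu}\le1$, and the lemma with $\Lambda=\sqrt g$ gives

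$$\mathbb E\sup_\nu P_n\sqrt{g\,p_\nu}\le\kappa.\tag{8}$$

Second, $a\mapsto\log(a^2+1/m)$ is $\sqrt m$-Lipschitz, so

$$\mathbb E\sup_\nu\ \pm(P_n-P)\log(p_\nu+1/m)\le\sqrt{2\pi m/n}.\tag{9}$$

### A.2 Contributions of distant samples

**Lemma A.2.** *Let $w:\mathbb R^d\to[0,1]$ be measurable, let $F(y)=nP[w\,k(\cdot,y)]$, and let $s\ge2$ be an integer. There is a random set $G\subset\{1,\dots,n\}$, with $\mathbb P(\mu\notin G)\le2e^{-s}$ for each $\mu$, such that for all $y$,*

$$\sum_{\mu\in G}w(x^\mu)k(x^\mu,y)\mathbf 1\{u(x^\mu,y)\ge s\}\le(1+C/s)F(y)+Ce^{-s/2}.$$

*Proof.* Rescale so that $\beta=1$.

*Shells.* For integers $j\ge s$, let

$$\phi_j(v)=e^{-v}(1-|v-j|)_+,\qquad \phi_j^+(v)=\sup_{|a|\le j^{-2}}\phi_j(v+a)\le b_j:=e^{1-j}.$$

Then $\sum_{j\ge s}\phi_j(v)\le e^{-v}$, with equality for $v\ge s$. A centered Gaussian $\xi$ of variance at most $j^{-6}$ satisfies $\mathbb P(|\xi|>j^{-2})\le e^{-j^2/2}$. For $0\le v\le9(j+1)$, it follows that

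$$(1-e^{-j^2/2})\phi_j(v)\le\mathbb E\phi_j^+(v+\xi)\le\phi_j(v)+Cj^{-2}e^{-v}.\tag{10}$$

For the upper bound, note that $\phi_j$ is $2b_j$-Lipschitz. On $|\xi|\le j^{-2}$, the excess over $\phi_j(v)$ is thus at most $4b_jj^{-2}\mathbf 1\{|v-j|\le2\}$. The complementary event contributes at most $b_je^{-j^2/2}\le Cj^{-2}e^{-9(j+1)}$.

*One shell near one sample.* Fix $j$ and $\mu$, and condition on $x_0=x^\mu$. Let $r=\sqrt{2(j+1)}$, let $B$ be the ball of radius $2r$ around $x_0$, and consider $y$ with $\|y-x_0\|\le r$. Then $\phi_j(u(x,y))=0$ for $x\notin B$, and $u(x,y)\le9(j+1)$ for $x\in B$. Write

$$u(x,y)=u(x,x_0)+\langle\vartheta_y,\zeta_x\rangle,\qquad \zeta_x=\Big(\frac{x-x_0}{2r},1\Big),\qquad \vartheta_y=\Big(-2r(y-x_0),\frac{\|y-x_0\|^2}2\Big).$$

Here $\|\zeta_x\|^2\le2$ on $B$, and $\|\vartheta_y\|^2\le17(j+1)^2$. For $\vartheta\in\mathbb R^{d+1}$, define

$$f_\vartheta(x)=w(x)\mathbf 1_B(x)\,\phi_j^+\big(u(x,x_0)+\langle\vartheta,\zeta_x\rangle\big)/b_j\in[0,1],$$

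$$Z_\vartheta=\frac1j\sum_{l\ne\mu}f_\vartheta(x^l)-(e^{1/j}-1)\,nPf_\vartheta .$$

Since $e^{f/j}\le1+(e^{1/j}-1)f$ for $f\in[0,1]$, we have $\mathbb Ee^{Z_\vartheta}\le1$. Let $\gamma_a=\mathcal N(a,\frac12j^{-6}I_{d+1})$. By Markov's inequality, the event

$$E_{\mu j}=\Big\{\int e^{Z_\vartheta}\gamma_0(d\vartheta)\le e^j\Big\}$$

has probability at least $1-e^{-j}$. On this event, the Gibbs variational principle gives, simultaneously for all the $y$ under consideration,

$$\int Z_\vartheta\,\gamma_{\vartheta_y}(d\vartheta)\le j+D_{\rm KL}[\gamma_{\vartheta_y}\|\gamma_0]\le Cj^8 .$$

Multiply by $jb_j$, use (10) and $j(e^{1/j}-1)\le1+1/j$, and add the term $l=\mu$, which is at most $b_j$. This gives

$$\sum_{l=1}^nw(x^l)\phi_j(u(x^l,y))\le(1+C/j)\,nP[w\,\phi_j(u(\cdot,y))]+Cj^{-2}F(y)+Cj^9e^{-j}.\tag{11}$$

*All shells.* Let $G$ consist of those $\mu$ for which $E_{\mu j}$ holds for all $j\ge s$. Then $\mathbb P(\mu\notin G)\le2e^{-s}$. Fix any $y$ and $j$. If some $\mu\in G$ has $u(x^\mu,y)\le j+1$, then (11) holds. Otherwise the sum restricted to $G$ vanishes. In both cases the restricted sum obeys (11). Summing over $j\ge s$ completes the proof. ∎

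## B Derivation of the asymptotic formulae

### B.1 Proof of Theorem 5.1

We have $\kappa>e$, $2\log\kappa<2.51$ and $2\log\kappa+1/e<2.88$.

*Training points.* Apply (8) to $g=e^h=\min\{1/p^*,n\}$. Since $\log_+a\le\log\kappa-1+a/\kappa$ for $a>0$,

$$\mathbb E\sup_\nu P_n(h-\ell_\nu)_+\le2\log\kappa.\tag{12}$$

On the training points $\hat\ell\le\log n$, so $(\hat\ell-h)_+\le\log_+(p^*/\hat p)$. By $\log_+v\le v/e$ and (4),

$$P_n(\hat\ell-h)_+\le1/e.\tag{13}$$

These two bounds give the claim about $\hat L$. They also give the claim about $\hat\ell(x^1)$, because the values $\hat p(x^\mu)$ are unique and hence exchangeable.

For a general VAE, $\mathcal L\ge\ell_\nu$ and $|\mathcal L-h|=\mathcal L-h+2(h-\mathcal L)_+$. Thus $\mathbb EP_n|\mathcal L-h|\le\Delta+1/e+4\log\kappa<\Delta+6$.

*Test points.* We have $(h-\min\{\hat\ell,\log n\})_+\le\log_+(\hat p/p^*)$, whose $P$-mean is at most $1/e$ by (4). For the other sign, put $a=\sqrt{n\hat p}$ and $b=\sqrt{np^*}$, so that

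$$(\min\{\hat\ell,\log n\}-h)_+=2\log_+\frac{b}{\max\{a,1\}}.\tag{14}$$

Let $\chi(a)=2\log a$ for $a\ge\kappa$, and extend $\chi$ to $[0,\kappa]$ by its tangent at $\kappa$. Then $\chi$ is $(2/\kappa)$-Lipschitz. With $c_0=\chi(1)=2\log\kappa-2+2/\kappa>1$, it satisfies

$$2\log a\le\chi(a)\le2\log\max\{a,1\}+c_0 .$$

Hence $\varphi=(2\log b-\chi(a)+c_0)_+$ dominates (14), and

$$\varphi\le(\log(p^*/\hat p)+c_0)_+\le p^*/\hat p+c_0-1 .$$

By (4), $P_n\varphi\le c_0$. Lemma A.1 with $\Lambda=2\sqrt n/\kappa$ gives $\mathbb EP\varphi\le c_0+2\sqrt{2\pi}/\kappa=2\log\kappa$. ∎

### B.2 Concentration of the training loss

Replace one sample by a point $x'$, and use the measure $(1-1/n)\hat\nu+\delta_{x'}/n$. The new point has loss at most $\log n$. Each other loss grows by at most $\log\frac n{n-1}$, and the removed loss was nonnegative. Therefore

$$\text{changing one sample changes }\hat L\text{ by at most }(1+\log n)/n.\tag{15}$$

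By the Efron–Stein inequality, $\operatorname{Var}\hat L\le(1+\log n)^2/n$.

### B.3 Proof of Theorem 5.3

**Step 1: duality.** Consider measurable families $K=(K_x)$ of finite measures for which $\bar K=\int K_x\,P(dx)$ is a probability measure. Put $m_K(x)=K_x(\mathbb R^d)$, so that $Pm_K=1$, and define

$$A_K(x)=p_{\bar K}(x)+\frac1np_{K_x}(x),\qquad \Psi'=\inf_KP[-\log A_K].$$

The functions $A_K$ form a convex set, and $PA_K\le2$. The choice $K_x=\delta_x$ has $A_K\ge1/n$. Hence $\Psi'$ is finite.

If $g$ satisfies (6), then taking $y=x$ shows that $g\le n$. Integrating (6) against $P(dx)K_x(dy)$ gives $P[gA_K]\le1$. By Jensen's inequality, $\Psi_n\le\Psi'$.

For the converse, take a minimizing sequence $A_i$. By convexity,

$$P\log\frac{A_i+A_j}{2\sqrt{A_iA_j}}\to0\qquad(i,j\to\infty).$$

Thus $\log A_i$ is Cauchy in probability, and along a subsequence $A_i\to A\in(0,\infty)$ almost everywhere. The functions $\log_+A_i$ are uniformly integrable, so $P\log A\ge-\Psi'$.

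If $A_K$ is bounded away from zero and $0<\epsilon<1/2$, Fatou's lemma gives

$$P\log((1-\epsilon)A+\epsilon A_K)\le-\Psi'.$$

Letting $\epsilon\to0$ shows that $P\log A=-\Psi'$. Hence $P\log(1-\epsilon+\epsilon A_K/A)\le0$. Dividing by $\epsilon$ and applying Fatou's lemma again yields $P[A_K/A]\le1$. This extends to every $K$ by mixing with $K_x=\delta_x$.

Now take $K_x=\mathbf 1_B(x)\delta_y/P(B)$ for arbitrary $B$ with $P(B)>0$. It follows that $g_n=1/A$ satisfies (6) for almost every $x$ and all rational $y$. Lower semicontinuity in $y$ extends this to all $y$. Therefore $\Psi_n=\Psi'=P\log g_n$. Uniqueness follows from strict concavity.

**Step 2: lower bound on $\hat L$.** Fix an integer $s\ge2$ and apply Lemma A.2 to $w=g_n/n$. By (6), $F\le1$. Delete from $G$ every $\mu$ with $u(x^\mu,x^l)\le4s$ for some $l\ne\mu$. By Assumption 5.2, the fraction $\delta=1-|G|/n$ satisfies $\mathbb E\delta\le2e^{-s}+o(1)$.

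For each $y$, at most one $\mu\in G$ has $u(x^\mu,y)<s$. By (6), its term $w(x^\mu)k(x^\mu,y)$ is at most $1-F(y)$. Lemma A.2 bounds the remaining terms, so

$$\sum_{\mu\in G}w(x^\mu)k(x^\mu,y)\le1+C/s\quad\text{for all }y.$$

Put $v_\mu=g_n(x^\mu)\hat p(x^\mu)$. Integrating against $\hat\nu$ gives $\frac1n\sum_{\mu\in G}v_\mu\le1+C/s$.

On $G$, write $\log v=v-1-\omega(v)$, where $\omega(v)=v-1-\log v\ge0$. Off $G$, use $\log v\le2\log s+2\sqrt v/s$ together with (8). Since $\mathbb E\frac1n\sum_\mu\log v_\mu=\Psi_n-\mathbb E\hat L$, we obtain

$$\Psi_n-\mathbb E\hat L+\mathbb E\frac1n\sum_{\mu\in G}\omega(v_\mu)\le\frac{C+2\kappa}s+(1+2\log s)\,\mathbb E\delta\le\frac {C'}s+o(1).\tag{16}$$

**Step 3: upper bound on $\hat L$.** Fix $\epsilon\in(0,1)$, $M>1$ and $s$ with $Me^{-s}\le\epsilon/2$. Choose $K$ with $P[-\log A_K]\le\Psi_n+\epsilon$.

If $m_K(x)\le M$, let $N_x$ be the restriction of $K_x$ to $\{y:u(x,y)\le s\}$. Otherwise let $N_x=0$. With $\bar N=\int N_x\,P(dx)$, define the positive random measure

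$$\nu=(\bar K-\bar N)+\frac1n\sum_lN_{x^l}+\epsilon(\bar K+P_n).$$

Its expected mass is $1+2\epsilon$. Normalizing it and using Jensen's inequality gives

$$\mathbb E\hat L\le\Psi_n+3\epsilon+\mathbb E\log_+\frac{A_K(x^1)}{p_\nu(x^1)}.\tag{17}$$

Condition on $x^1=x$. For $l\ge2$, the variables $Z_l=p_{N_{x^l}}(x)$ are independent, lie in $[0,M]$, and have mean $z=p_{\bar N}(x)\le p_{\bar K}(x)$. If $u(x,x^l)>4s$, the triangle inequality gives $Z_l\le Me^{-s}$. Hence

$$\operatorname{Var}\sum_{l\ge2}Z_l\le nzMe^{-s}+M^2\iota(x),\qquad \iota(x)=nP\big(u(x,\cdot)\le4s\big).$$

Assumption 5.2 implies that $\iota(x^1)\to0$ in probability. If $m_K(x)\le M$ and $n\ge2/\epsilon$, then

$$n\big(p_\nu(x)-A_K(x)\big)\ge\sum_{l\ge2}(Z_l-z)-z-Me^{-s}+\epsilon(nz+1)\ge\sum_{l\ge2}(Z_l-z)+\frac\epsilon2(nz+1).$$

The inequalities of Markov and Chebyshev now give

$$\limsup_n\mathbb P\big(p_\nu(x^1)<A_K(x^1)\big)\le q:=1/M+4Me^{-s}/\epsilon^2 .$$

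We always have $A_K(x^1)/p_\nu(x^1)\le(1+m_K(x^1))/\epsilon$. By $\log_+a\le\sqrt a$ and Cauchy–Schwarz, the last term in (17) has upper limit at most $\sqrt{2q/\epsilon}$. Let $s\to\infty$, then $M\to\infty$, then $\epsilon\to0$. This gives $\limsup(\mathbb E\hat L-\Psi_n)\le0$.

**Step 4: conclusion.** Combine Step 3 with (16) and let $s\to\infty$. We get $\mathbb E\hat L-\Psi_n\to0$. Since $\mathbb E\delta\le2e^{-s}+o(1)$, exchangeability also gives $\mathbb E\min\{1,\omega(v_1)\}\to0$, so $\log v_1\to0$ in probability. Finally, $\operatorname{Var}\hat L\to0$ by Appendix B.2. ∎

## C Derivation of the results

### C.1 Proof of Theorem 6.1

Apply Lemma A.2 with $s=\lfloor2t\rfloor$ and $w=\mathbf 1\{\ell^*\ge\log n+t\}$. Since $nw\le e^{-t}/p^*$, condition (3) gives $F\le e^{-t}$. Using $n\hat p(x^\mu)\ge1$, the first probability is at most

$$2e^{-s}+\mathbb E\int\sum_{\mu\in G}w(x^\mu)k(x^\mu,y)\mathbf 1\{u(x^\mu,y)\ge s\}\,\hat\nu(dy)\le Ce^{-t}.$$

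For the converse, condition on the data and let $S=\{\mu:\ell^*(x^\mu)\le\log n-t\}$. For $\mu\in S$, (5) gives $\mathbb P(\mu|y)\le e^{-t}p^*(x^\mu)/\hat p(x^\mu)$. Also $\int\mathbb P(\mu|y)\,d\hat\nu=1/n$. The second probability is therefore at most

$$\int\max_{\mu\in S}\mathbb P(\mu|y)\,d\hat\nu\le\Big(\int\sum_{\mu\in S}\mathbb P(\mu|y)^2d\hat\nu\Big)^{1/2}\le\big(e^{-t}P_n[p^*/\hat p]\big)^{1/2}\le e^{-t/2}.\qquad∎$$

### C.2 Proof of Proposition 6.2

The bias is nonnegative because $\hat L\le P_n\ell^*$. By (9),

$$L^*-\mathbb E\hat L\le\mathbb EP\log\frac{\hat p+1/m}{p^*+1/m}+P\log\Big(1+\frac1{mp^*}\Big)+\sqrt{2\pi m/n}.$$

By $\log v\le v-1$ and (4), the first term is at most $P[1/(1+mp^*)]$. This is at most the second term, which proves the first claim.

Next put $v=\hat p/p^*$ and

$$\varphi=\frac2{1+v}=1-\frac{v-1}2+\frac{(v-1)^2}{2(v+1)}.$$

As a function of $1/v$, $\varphi$ is concave and increasing, so (4) gives $P_n\varphi\le1$. Since also $Pv\le1$, Cauchy–Schwarz gives

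$$(P|v-1|)^2\le2P\frac{(v-1)^2}{v+1}\le4(P-P_n)\varphi .$$

On $\{np^*\ge1\}$, $\varphi$ is $1.3/\sqrt{p^*}$-Lipschitz in $\sqrt{\hat p}$. By Lemma A.1, this set contributes at most $1.3\sqrt{2\pi\tau}$ to $\mathbb E(P-P_n)\varphi$. Its complement contributes at most $2\tau\le2\sqrt\tau$. Finally, $4(1.3\sqrt{2\pi}+2)<22$. ∎

### C.3 Proof of Theorem 6.3

**Gaussian sources.** Let $P=\mathcal N(0,\Sigma)$, and work in the eigenbasis of $\Sigma$. For $\nu^*=\mathcal N(0,(\Sigma-\beta I)_+)$, Gaussian integration gives

$$\ell^*(x)=\frac12\sum_j\Big[\log_+\frac{\lambda_j}\beta+\frac{x_j^2}{\max\{\lambda_j,\beta\}}\Big],\qquad F^*(y):=P\frac{k(\cdot,y)}{p^*}=\exp\Big(-\sum_j\frac{(\beta-\lambda_j)_+y_j^2}{2\beta^2}\Big).$$

Since $F^*\le1$, this $\nu^*$ is optimal by (3). Let $P^y$ be the probability measure proportional to $k(\cdot,y)P/p^*$. Its coordinates are independent, with law $\mathcal N(y_j,\beta)$ if $\lambda_j\ge\beta$ and $\mathcal N(\lambda_jy_j/\beta,\lambda_j)$ otherwise. The formula for $\ell^*$ also gives

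$$\operatorname{Var}\ell^*\le\min\{L^*,d/2\},\qquad Pe^{t\ell^*}\le e^{tL^*+t^2d/2}\quad(0\le t\le1/2).\tag{18}$$

For the SCM, $L^*=d\,r_c(\beta)+O(1)$. Below, $x_\parallel$ and $x_\perp$ denote the components of $x$ along and orthogonal to the span of $U$.

**Part 1.** Choose $\beta'>\beta$ with $r<r_c(\beta')$. By (18), Chebyshev's inequality and Theorem 5.1, $\mathbb E\hat L=\log n-O(1)$ at both $\beta$ and $\beta'$. Using the VAE trained at $\beta$ as a competitor at $\beta'$ gives

$$\hat L(\beta')\le\hat L(\beta)+(1/\beta'-1/\beta)\hat D.\tag{19}$$

Hence $\mathbb E\hat D=O(1)$ and $\mathbb E\hat R=\log n-O(1)$. Moreover, $W_2^2(\hat\nu,P_n)\le2\hat D$ and $P_n\|x\|^2/d\to\eta$. Since the signal has bounded second moment, $\varepsilon_g/d\to\eta$.

**Part 2.** Take $m=e^{r'd}$ with $r_c<r'<r$. Use $\log(1+v)\le v^t/t$, $\min\{1,v\}\le v^t$ and (18) with a small fixed $t$. Both bounds in Proposition 6.2 are then $O(e^{-cd})$, uniformly for parameters $\beta'$ near $\beta$. Since $\hat L\le P_n\ell^*$ and $\operatorname{Var}P_n\ell^*\le d/n$, we also have $\mathbb E|\hat L(\beta')-L^*(\beta')|=O(e^{-cd})$.

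As a function of $1/\beta$, $L^*$ has derivative $D^*=\frac12\sum_j\min\{\lambda_j,\beta\}$, which is locally $O(d)$-Lipschitz. Inequality (19) holds for every $\beta'$. Taking $1/\beta'=1/\beta\pm d^{-2}$ gives $\hat D-D^*\to0$. The limit of $\hat R=\hat L-\hat D/\beta$ follows.

Now let $\beta>\eta$. By (5),

$$\int\|y\|^2d\hat\nu=P_n\|x\|^2-2\hat D\to J(\rho+\eta-\beta)_+ .\tag{20}$$

Because $P|\hat p/p^*-1|\to0$, we have, uniformly over $|\varphi|\le1$,

$$\int F^*(y)\,P^y\varphi\ \hat\nu(dy)-P\varphi\to0 .$$

Taking $\varphi=1$ shows that $y_\perp\to0$ under $\hat\nu$. If $\beta>\rho+\eta$, it shows that $y\to0$. If $\beta\le\rho+\eta$, taking $\varphi=e^{i\langle t,x_\parallel\rangle}$ shows that the characteristic function of $y_\parallel$ tends to $e^{-(\rho+\eta-\beta)\|t\|^2/2}$.

Thus the law of $(y_\parallel,\|y_\perp\|)$ on $\mathbb R^{J+1}$ converges weakly, in probability, to its law under $\nu^*$. Together with (20), this gives $W_2(\hat\nu,\nu^*)\to0$, and (7) follows.

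**Part 3.** The first claim is the central limit theorem for $\ell^*$. Assumption 5.2 holds because $\log n=O(d)$, so it remains to compute $\Psi_n$.

In Step 1 of Appendix B.3, take $K_x=\delta_x$ if $\ell^*(x)>\log n$, and $K_x=\nu^*$ otherwise. Then $A_K\ge1/n$ on the first set, and $A_K\ge(\theta+o(1))p^*$ on the second. Hence $\Psi_n\le H_n+\theta\log(1/\theta)+o(1)$.

For the lower bound, set $g=\min\{n,e^{\ell^*}/\theta\}$ where $\|x_\perp\|^2\ge\eta d/2$. Set $g=1$ on the remaining set, which has exponentially small probability. Then $P\log g=H_n+\theta\log(1/\theta)+o(1)$, and

$$gp^*\le\Omega(x_\perp):=\min\{ne^{-\|x_\perp\|^2/(2\beta)},1/\theta\}.$$

The central limit theorem gives $P\Omega\to1$. By Anderson's inequality, shifting a centered Gaussian cannot increase the mean of a radially decreasing function. Hence $P^y\Omega\le P\Omega$, and

$$P[g\,k(\cdot,y)]\le(1+o(1))F^*(y)\quad\text{uniformly in }y.$$

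If $\|y_\perp\|^2\ge\eta d/8$, this term is $o(1)$, while $g(x)k(x,y)/n\le1$. Otherwise $g(x)k(x,y)/n=o(1)$ uniformly in $x$ and $y$. Thus $g/(1+o(1))$ satisfies (6), and the two bounds match. ∎

### C.4 Proof of Theorem 6.4

The function $\hat L(\beta)$ is nonincreasing, concave in $1/\beta$, and takes values in $[0,\log n]$. Extend it continuously to $[0,\infty]$. Choose at most $n+1$ grid points, including both endpoints, such that $\mathbb E\hat L$ varies by at most $(\log n)/n$ between neighbors.

By (15) and McDiarmid's inequality, a deviation larger than $\epsilon_n/2$ has probability at most $2/n^2$ at each grid point. By monotonicity, $\sup_\beta|\hat L-\mathbb E\hat L|\le\epsilon_n$ with probability at least $1-3/n$. Theorem 5.1 and (2) give the first claim.

Put $T=\log n$. The line $a-D/\beta$ lies below $\min\{R_P,T\}$ if and only if $a\le\min\{L^*(\beta),T\}$. It therefore suffices to show that $0\le\min\{L^*,T\}-H_n\le\sqrt T/2$.

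The first inequality is Jensen's. For the second, let $Y=\min\{L^*,T\}-\ell^*$ and $a=(L^*-T)_+$. By (18), $Y$ has mean $-a$ and variance at most $T+a$. Since $T>1/4$,

$$\min\{L^*,T\}-H_n\le\mathbb EY_+\le\tfrac12\big(\sqrt{T+a+a^2}-a\big)\le\tfrac12\sqrt T.\qquad∎$$

### C.5 Proof of Proposition 6.5

Li and El Gamal [2018] prove the following. If $(X,Y)$ has mutual information $I<\infty$ bits, there is a variable $Z$ independent of $X$ such that $Y$ is a function of $(X,Z)$ and $H(Y|Z)\le I+\log_2(I+1)+4$ bits.

Apply this to $(x^\mu,y)$, for which $I\le\log_2n$, and fix a value of $Z$ that is at least as good as average. We obtain a deterministic quantizer whose entropy plus mean of $u$ is at most $\hat L+\log(1+\log_2n)+4\log2$. Let $y_j$ be its codewords and $\pi_j$ their frequencies. By (5), the $y_j$ lie in the convex hull of the data.

Partition $[-1/2,1/2]$ into intervals of lengths $\pi_j$. Let $f=y_j$ on the $j$th interval, and extend $f$ by constants. Encode a point of cell $j$ by the Gaussian centered at the midpoint of that interval, with standard deviation $\pi_j/(2a)$, where $a^2=2\log(e+M^2/\beta)$.

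The KL term is at most $\log(2a/\pi_j)$. The latent variable leaves its interval with probability at most $e^{-a^2/2}$, which adds at most $1/2$ to the mean of $u$. The additive constants total $5.5\log2+1/2<5$. By dominated convergence, $f$ can be replaced by a continuous piecewise linear function within the remaining slack. Such a function is a one-hidden-layer ReLU network. ∎

### C.6 Proof of Theorem 6.6

*Upper bound.* Let $b\ge1/2$, and use $\nu=(\hat\nu+\delta_0)/2$ with its optimal encoder. On the unit ball, $k(x,0)\ge1/n$. By (9) with $m=n$,

$$\mathbb EP\ell_\nu\le\log2+\mathbb EP[-\log(\hat p+1/n)]\le\log2+\sqrt{2\pi}+\mathbb E\hat L\le L^*+4 .$$

The excess is therefore at most $4\beta\to0$.

For $b<1/2$, use the VAE just constructed at $\beta_0=1/(2\log n)$. The function $S(\beta)=\beta L^*(\beta)=\min(D+\beta R)$ satisfies $S(\beta)\ge(\beta/\beta_0)S(\beta_0)$ and $S(\beta_0)\le1/2$. The excess is at most

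$$S(\beta_0)+4\beta_0-S(\beta)\le\tfrac12-b+o(1).$$

*Lower bound.* Let $P$ be uniform on $N=\lceil n\log n\rceil$ independent uniform points of the unit sphere. Then $\beta L^*\le\beta\log N\to b$. With probability at least $1-n/N$, the index of the test point does not occur in the training set. In that case the test point is uniform on the sphere and independent of the learned VAE.

For the uniform law on the sphere, $\mathbb Ee^{\langle x,y\rangle/\beta}\le e^{\|y\|^2/(2d\beta^2)}$. Since $d\beta\ge1$, the measure $\delta_0$ satisfies (3) for this law, so every VAE has $\beta\,\mathbb E\mathcal L\ge1/2$ under it. As $\mathcal L\ge0$, the excess averaged over $P$ is at least

$$\tfrac12(1-n/N)-\beta\log N\to\tfrac12-b .$$

The excess is also nonnegative, which completes the proof. ∎
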